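# Identifiability of Local Feature Relevance in Full-Covariance Gaussian Mixture Models via a Capture–Recapture Identity

Claude

*Autonomous unpublished manuscript*

In a Gaussian mixture with local feature relevance, each coordinate of an observation follows either its cluster or a common background. Toussile and Fotso (2026) proved that, under non-degeneracy conditions, the distribution of the data determines the relevant features of every cluster and the parameters on them. Their proof separates exponentially many Gaussian components, orders them by marginalization, and identifies each cluster weight as the root of a nonlinear equation. We give a shorter proof of the full result that looks at only two coordinates at a time. Two non-background univariate laws belong to the same cluster exactly when they can occur together, and the weight of that cluster is then given by the Lincoln–Petersen ratio of capture–recapture. The proof is self-contained and includes the classical identifiability of finite Gaussian mixtures. It also shows that the bivariate marginals of the data suffice.

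**Keywords:** Gaussian Mixture Models, Identifiability, Local Feature Relevance, Mixtures of Mixtures, Capture–Recapture.

## 1 Introduction

Mixture models can select features by letting each one follow either a cluster-specific law or a law shared by all clusters (Law et al., 2004), with a relevance that may depend on the cluster (Li et al., 2009). Toussile and Fotso (2026) combine this mechanism with unrestricted covariances in the Full-Covariance Gaussian Mixture Model with Local Feature Relevance (FC-GMM-LFR). Their main theoretical result, Proposition 2.7 of their paper, gives conditions under which the relevant features are identifiable.

Two lines of earlier work bear on this result. The first shows that a finite Gaussian mixture determines its components and their weights (Teicher, 1963; Yakowitz and Spragins, 1968). The second concerns mixtures of mixtures, where the components must also be grouped into clusters, and where the grouping is not unique without further constraints (Di Zio et al., 2007). Sufficient constraints are known for contaminated normal clusters (Punzo and McNicholas, 2016) and for shared mean and covariance prototypes (Tomarchio et al., 2026). The proof of Toussile and Fotso, the only one we know for FC-GMM-LFR, belongs to this second line. It faces an additional difficulty: the fully inactive members of all clusters merge into one background component, so a cluster's weight cannot be found by adding up the weights of its visible components.

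In this paper, we obtain both the grouping and the weights from a single identity for pairs of coordinates. We regard the features as independent capture occasions, and a fully inactive observation as an individual that is never captured. Two occasions are enough to recover the size of a homogeneous population, by the formula of Petersen (1896) and Lincoln (1930). Related ideas appear in Aleshin-Guendel (2020), who studies latent class capture–recapture models through joint capture probabilities, and in Vandermeulen (2026), who identifies components of low-rank measures through pairwise marginals. Our contribution is the reduction of FC-GMM-LFR to the case of one class and two occasions.

Section 2 recalls the model and states the result. Section 3 presents the identity, compares the two proofs and records two extensions, and Section 4 concludes. The complete proofs are in the appendices and rely on none of the cited results.

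## 2 Gaussian Mixtures with Local Feature Relevance

This section fixes the notation, describes the law of one observation $\boldsymbol y\in\mathbb R^J$, and states the result to be proved.

### 2.1 Notation

The parameter $\boldsymbol\theta$ assigns to each cluster $k\in\{1,\dots,K\}$ a weight $\omega_k$, activation rates $\gamma_{k,1},\dots,\gamma_{k,J}\in[0,1]$, a mean $\boldsymbol\mu_k$ and a positive definite covariance matrix $\boldsymbol\Sigma_k$. The weights sum to one. The *support* of cluster $k$ is $\mathcal A_k=\{j:\gamma_{k,j}>0\}$, and a subscript $A$ restricts a vector or matrix to the coordinates in $A$.

The background $\mathcal N_J(\boldsymbol\mu_0,\operatorname{diag}(\sigma_{0,1}^2,\dots,\sigma_{0,J}^2))$, with positive variances, is fixed throughout. We write
$$F_{k,j}=\mathcal N(\mu_{k,j},\Sigma_{k,jj}),\qquad F_{0,j}=\mathcal N(\mu_{0,j},\sigma_{0,j}^2).$$

### 2.2 Hierarchical Generative Model

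An observation is drawn in three stages.

1. **Cluster.** A label $z$ is drawn with $\mathbb P(z=k)=\omega_k$.
2. **Activation.** Given $z=k$, the indicators $s_1,\dots,s_J$ are independent, with $s_j\sim\text{Bernoulli}(\gamma_{k,j})$.
3. **Emission.** Given $(z,\boldsymbol s)$, and with $A=\{j:s_j=1\}$, the vector $\boldsymbol y$ has the law
$$G=\mathcal N(\boldsymbol\mu_{z,A},\boldsymbol\Sigma_{z,AA})\otimes\bigotimes_{j\notin A}F_{0,j},\tag{1}$$
where each factor acts on its own coordinates.

A product of Gaussian laws is Gaussian. Thus $G$ is a *random Gaussian law* on $\mathbb R^J$ with finitely many possible values, and the law of $\boldsymbol y$ is the mixture $\sum_H\mathbb P(G=H)\,H$. The $j$-th marginal of $G$ is
$$G_j=\begin{cases}F_{z,j}&\text{if }s_j=1,\\ F_{0,j}&\text{if }s_j=0.\end{cases}\tag{2}$$

### 2.3 Identifiability of the Activation Structure

**Proposition 2.1** (Toussile and Fotso, 2026, Proposition 2.7)**.**

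*(i) Degenerate blocks. Suppose that $\gamma_{k,j}=0$ under $\boldsymbol\theta$. Form $\boldsymbol\theta'$ by choosing any $\gamma'_{k,j}\in[0,1]$, setting $\mu'_{k,j}=\mu_{0,j}$, $\Sigma'_{k,jj}=\sigma^2_{0,j}$ and $\Sigma'_{k,jl}=\Sigma'_{k,lj}=0$ for $l\ne j$, and changing nothing else. Then $\boldsymbol y$ has the same law under $\boldsymbol\theta$ and $\boldsymbol\theta'$.*

*(ii) Identifiability. Suppose that each of two parameters $\boldsymbol\theta,\boldsymbol\theta'$ with $K$ clusters satisfies the following conditions:*

- *(a) $\omega_k>0$ and $\mathcal A_k\neq\emptyset$ for all $k$;*
- *(b) $F_{k,j}\ne F_{0,j}$ whenever $j\in\mathcal A_k$;*
- *(c) $(\boldsymbol\mu_{k,A},\boldsymbol\Sigma_{k,AA})\ne(\boldsymbol\mu_{m,A},\boldsymbol\Sigma_{m,AA})$ whenever $k\ne m$ and $\emptyset\ne A\subseteq\mathcal A_k\cap\mathcal A_m$;*
- *(d) $|\mathcal A_k|=1$ for at most one $k$.*

*If $\boldsymbol y$ has the same law under both, then, after relabeling the clusters,*
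$$\mathcal A_k=\mathcal A'_k,\quad\omega_k=\omega'_k,\quad\gamma_{k,j}=\gamma'_{k,j},\quad\mu_{k,j}=\mu'_{k,j},\quad\Sigma_{k,jl}=\Sigma'_{k,jl}$$
*for all $k$ and all $j,l\in\mathcal A_k$.*

Appendix B contains the proof. The hypotheses and conclusions are those of the original statement. In particular, supports may overlap or coincide, and activation rates may equal one.

## 3 Identification by Capture–Recapture

The law of $\boldsymbol y$ determines the distribution of $G$ (Lemma A.1). We therefore look for events that are defined through $G$ alone and that reveal the latent variables.

### 3.1 Marks and the Pairwise Identity

**Definition 3.1** (Mark)**.** *A mark is a pair $u=(j,F)$, where $j$ is a coordinate and $F\ne F_{0,j}$ is a univariate Gaussian law. For marks $u$ and $v$, possibly equal, set*
$$E_u=\{G_j=F\},\qquad p_u=\mathbb P(E_u),\qquad p_{uv}=\mathbb P(E_u\cap E_v).$$

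Under (b) and (c), the law $F_{k,j}$ with $j\in\mathcal A_k$ appears in coordinate $j$ exactly when $z=k$ and $s_j=1$. Marks of different clusters thus never occur together, while two distinct marks $u,v$ of cluster $k$ occur independently within that cluster. This gives
$$\omega_k=\frac{p_u\,p_v}{p_{uv}}.\tag{3}$$
Equation (3) is the Lincoln–Petersen formula: the size of a population is the product of two independent catches divided by their overlap.

### 3.2 Comparison with the Original Proof

Table 1 sets the argument beside Appendix B.3.2 of Toussile and Fotso (2026).

Table 1: The two proofs of Proposition 2.1(ii).

| Task | Original proof | Present proof |
|---|---|---|
| Identify a Gaussian mixture | Cites Yakowitz and Spragins (1968) | Proves it in Lemma A.1 |
| Separate the components | Shows that up to $K(2^J-1)$ multivariate laws are distinct | Needs only the univariate inequalities in (b) and (c) |
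| Form the clusters | Orders the components by marginalization, characterizes the maximal ones, and attaches each other component to one of them | Tests whether $p_{uv}>0$ |
| Find the weights | Introduces $f_k(\omega)=\omega[1-\prod_j(1-a_{k,j}/\omega)]$, writes $f_k'$ as a tail probability of a Bernoulli sum, and inverts $f_k$ by monotonicity | Takes the ratio (3) |

We keep three ingredients of the original proof: reading the activity of a coordinate from its marginal, the quantities $a_{k,j}=\omega_k\gamma_{k,j}$ (our $p_u$), and the use of (d) to obtain one last weight by subtraction. Part (i) also rests on their observation, stated here without density calculations. The new ingredient is the pair probability $p_{uv}$, which replaces both the ordering and the inversion.

### 3.3 Two Extensions

**Corollary 3.2** (Bivariate Marginals and Free Background Weight)**.** *Let $J\geq2$.*

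*(i) The conclusion of Proposition 2.1(ii) still holds if only the laws of the pairs $(y_j,y_l)$, $j<l$, are assumed to agree. The two numbers of clusters need not be assumed equal, since their equality follows.*

*(ii) Add a class $z=0$ of weight $\omega_0\ge0$ in which $\boldsymbol s=\mathbf 0$, with $\sum_{k=0}^K\omega_k=1$. If (d) is replaced by $|\mathcal A_k|\ge2$ for all $k\geq1$, then item (i) remains true and $\omega_0$ is also identified.*

Appendix C contains the proof. For the full joint law and a given $K$, item (ii) is due to Toussile and Fotso (2026, Appendix D).

**Remark 3.3** (Univariate Marginals Do Not Suffice)**.** *Take $J=4$, a standard normal background and two clusters of weight $1/2$, with $\gamma_{k,j}=1/2$ and $F_{k,j}=\mathcal N(1,1)$ on the supports. The supports $\{1,2\},\{3,4\}$ and the supports $\{1,3\},\{2,4\}$ both satisfy (a)–(d). In both cases every $y_j$ has the law $\frac14\mathcal N(1,1)+\frac34\mathcal N(0,1)$.*

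## 4 Discussion and Concluding Remarks

The identifiability of FC-GMM-LFR reduces to the probabilities that two marks occur together. Their zero pattern gives the clusters, and their values give the weights and activation rates in closed form.

**Limitations.** As in the original result, the background is fixed. Formula (3) concerns the population distribution, and we make no claim about its accuracy as an estimator or about the penalized algorithm of Toussile and Fotso.

**Perspectives.** The proof of part (ii) uses only pairwise independence of the activation indicators within a cluster. Together with Corollary 3.2, this suggests studying estimation by pairwise likelihood, where each term has at most $3K+1$ Gaussian components whatever the dimension $J$.

## A Auxiliary Lemma

The following lemma is classical, as is its proof by a dominant term along a line (Teicher, 1963; Yakowitz and Spragins, 1968).

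**Lemma A.1** (A Finite Gaussian Mixture Determines Its Mixing Distribution)**.** *Let $G$ and $G'$ be random Gaussian laws on $\mathbb R^d$, each with finitely many values. If $\sum_H\mathbb P(G=H)H=\sum_H\mathbb P(G'=H)H$, then $G$ and $G'$ have the same distribution.*

*Proof.* Suppose not, and let $H_1,\dots,H_r$ be the laws for which $c_i=\mathbb P(G=H_i)-\mathbb P(G'=H_i)\neq0$. Their moment generating functions are $e^{q_i}$, where the $q_i$ are distinct polynomials of degree at most two that vanish at $\mathbf 0$. By hypothesis, $\sum_ic_ie^{q_i}=0$.

Choose $\boldsymbol t\in\mathbb R^d$ at which the nonzero polynomial $\prod_{i<h}(q_i-q_h)$ does not vanish. Then $q_i(x\boldsymbol t)=\alpha_ix^2+\beta_ix$ with distinct pairs $(\alpha_i,\beta_i)$. Number them so that $(\alpha_1,\beta_1)$ is lexicographically largest. As $x\to+\infty$,
$$0=\sum_ic_i\,e^{(\alpha_i-\alpha_1)x^2+(\beta_i-\beta_1)x}\longrightarrow c_1\ne0,$$
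a contradiction. □

## B Proof of Proposition 2.1

### B.1 Proof of Proposition 2.1(i): Degenerate Blocks

*Proof.* The matrix $\boldsymbol\Sigma'_k$ is positive definite, being block diagonal with blocks $\sigma_{0,j}^2$ and a principal submatrix of $\boldsymbol\Sigma_k$. Condition on $z=k$. Under $\boldsymbol\theta'$, whether $s_j$ is $0$ or $1$, the law (1) is the product of $F_{0,j}$ in coordinate $j$ and a law on the other coordinates that depends only on $(s_l)_{l\ne j}$. Under $\boldsymbol\theta$, where $s_j=0$, it is the same product. The distribution of $(s_l)_{l\ne j}$ is unchanged, hence so is the law of $\boldsymbol y$ given $z=k$. The weights and the other clusters are also unchanged. □

### B.2 Proof of Proposition 2.1(ii): Identifiability

*Proof.* By Lemma A.1, $G$ has the same distribution under $\boldsymbol\theta$ and $\boldsymbol\theta'$. It therefore suffices to recover the stated quantities, up to relabeling, from that distribution and the fixed background.

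**Step 1: Pair Probabilities.** Let $\mathcal C_k=\{(j,F_{k,j}):j\in\mathcal A_k\}$. These sets are non-empty by (a), consist of marks by (b), and are pairwise disjoint by (c) with $A=\{j\}$.

Almost surely, $s_j=1$ implies $j\in\mathcal A_z$. So, by (2), every mark $u=(j,F)$ satisfies
$$E_u=\{s_j=1,\ u\in\mathcal C_z\}\quad\text{almost surely}.$$
Hence $p_{uv}=0$ unless some $\mathcal C_k$ contains both $u$ and $v$. For $u\in\mathcal C_k$, disjointness gives $E_u=\{z=k,\ s_j=1\}$ almost surely. Thus, for $u=(j,F_{k,j})$ and $v=(l,F_{k,l})$ in $\mathcal C_k$,
$$p_{uu}=p_u=\omega_k\gamma_{k,j}>0,\qquad p_{uv}=\omega_k\gamma_{k,j}\gamma_{k,l}>0\quad\text{if }j\ne l.\tag{4}$$

**Step 2: Recovery of the Parameters.** By Step 1, the sets $\mathcal C_k$ are the equivalence classes of the relation $p_{uv}>0$ on the marks with $p_u>0$. They are therefore determined up to relabeling. Each $\mathcal C_k$ lists the support $\mathcal A_k$ together with $\mu_{k,j}$ and $\Sigma_{k,jj}$ for $j\in\mathcal A_k$.

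Take distinct $u,v\in\mathcal C_k$, with coordinates $j$ and $l$. On the event $E_u\cap E_v$, which has positive probability, the $(j,l)$ entry of the covariance matrix of $G$ equals $\Sigma_{k,jl}$ by (1). This determines $\Sigma_{k,jl}$, and (4) gives $\omega_k=p_up_v/p_{uv}$.

By (d), at most one cluster has no such pair, and its weight is one minus the sum of the others. Finally, $\gamma_{k,j}=p_u/\omega_k$ for every $u=(j,F_{k,j})\in\mathcal C_k$. □

## C Proof of Corollary 3.2

*Proof.* **Part (i): Bivariate Marginals.** Given $(z,\boldsymbol s)$, the pair $(y_j,y_l)$ follows the $(j,l)$ marginal $G_{jl}$ of $G$. By Lemma A.1 with $d=2$, the law of this pair determines the distribution of $G_{jl}$. Step 2 of Appendix B.2 uses only the numbers $p_u$ and $p_{uv}$ and the $(j,l)$ covariance on $E_u\cap E_v$, each of which is determined by the distribution of a single $G_{jl}$. It also yields $K$, as the number of equivalence classes.

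**Part (ii): Free Background Weight.** No event $E_u$ occurs when $z=0$, so Step 1 is unchanged if we put $\mathcal C_0=\emptyset$. Every cluster $k\ge1$ now has at least two marks, so Step 2 finds all their weights from (3), without subtraction. Then $\omega_0=1-\sum_{k=1}^K\omega_k$. □
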